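# Convergence rate estimates for power penalty methods without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the penalty method that adds to the objective $c$ times the $q$-th power, $q>1$, of a monotone norm of the constraint violation, and put $t=(qc)^{-1/(q-1)}$. Subproblem solutions are known to lie within $O(t)$ of a solution that has a unique Lagrange multiplier and satisfies second-order sufficiency. We prove this estimate with no constraint qualification, assuming only that multipliers exist and that second-order sufficiency holds for those of least dual norm. No weaker second-order condition suffices: if this one fails, any prescribed estimate $o(\sqrt t)$ is violated for some objective with the same first and second derivatives at the solution. Under our condition, the estimate extends to all nearby stationary points with bounded multiplier estimates, and to all nearby stationary points if the constraints admit a local error bound. For the $\ell_q$ penalty we also obtain sharp dual rates. With $C^2$ data and strong second-order sufficiency at the least-norm multiplier, its subproblem solutions are locally unique for $q\le2$, and Lipschitz in $1/c$ for $q=2$. Uniqueness can fail under linear independence and ordinary second-order sufficiency, which answers a question of Izmailov and Solodov.

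**Keywords** Penalty function · Convergence rate · Degenerate constraints · Least-norm Lagrange multiplier · Second-order sufficient optimality conditions

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

Exterior penalties are among the oldest devices of constrained optimization [9]. This paper studies how fast they approach a solution $\bar x$ of the problem

$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are twice differentiable at $\bar x$. The power penalty function is

$$\varphi_c(x)=f(x)+c\,\rho(\Psi(x))^q,\qquad \Psi(x)=(h(x),\max\{0,g(x)\}).$$

Unless stated otherwise, $q>1$, and $\rho$ is a norm that is *monotone*: $\rho(y,z^1)\le\rho(y,z^2)$ whenever $0\le z^1\le z^2$. The usual choices are $\|\cdot\|_q$ and $\|\cdot\|_\infty$. For a fixed small $\delta>0$, we denote by $x_c$ any global solution of

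$$\text{minimize } \varphi_c(x)\ \text{ subject to }\ x\in B(\bar x,\delta), \tag{1.2}$$

and by $v_c$ the optimal value. Rates are conveniently expressed through

$$t=t(c)=(qc)^{-1/(q-1)},$$

which equals $1/(2c)$ for the quadratic penalty. The estimate of interest is

$$x_c-\bar x=O(t)\quad\text{as } c\to+\infty. \tag{1.3}$$

For the quadratic penalty, (1.3) is classical under the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC) [6, 16]. The strongest result known to us is due to Izmailov and Solodov [14, Theorem 3.1]. They prove (1.3) for every $q>1$, assuming SOSC and uniqueness of the Lagrange multiplier, that is, the strict Mangasarian–Fromovitz constraint qualification (SMFCQ).

With nonunique multipliers, Avakov, Arutyunov and Izmailov [5] obtain the slower rate $O(c^{-1/2})$ for the quadratic penalty. As discussed in [14], their Example 5 shows that this rate can occur under the Mangasarian–Fromovitz constraint qualification (MFCQ), even when SOSC holds with a single multiplier.

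We show that the rate depends on *which* multipliers satisfy SOSC, and that constraint qualifications are not needed for (1.3). Let $\widehat{\mathcal M}$ be the set of multipliers of least dual norm, $C$ the critical cone, and $H(\pi)$ the Hessian of the Lagrangian at $\bar x$ for the multiplier $\pi$. Define

$$\sigma=\min_{\xi\in C,\ \|\xi\|=1}\ \max_{\pi\in\widehat{\mathcal M}}\ \langle H(\pi)\xi,\xi\rangle. \tag{1.4}$$

We set $\sigma=-\infty$ if there are no multipliers, and $\sigma=+\infty$ if multipliers exist and $C=\{0\}$. For the quadratic penalty, $\sigma>0$ means that SOSC holds for the multiplier of least Euclidean norm. Our primal results are as follows.

- If $\sigma>0$, then (1.3) holds, also for minimizers computed with accuracy $O(t^2)$ in the function value (Theorem 3.1).
- If $\sigma>0$, the same estimate holds for all points near $\bar x$ with stationarity residual $O(t)$ and bounded multiplier estimates. Boundedness is automatic under a local error bound for the constraints (Theorem 3.2).
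- If $\sigma<0$, then $\|x_c-\bar x\|$ is at least of order $\sqrt t$. If $\sigma=0$, no estimate $o(\sqrt t)$ follows from the first and second derivatives of the data at $\bar x$ (Theorem 3.3).

Thus $\sigma>0$ is the weakest second-order condition that guarantees (1.3).

For $\rho=\|\cdot\|_q$ and $\sigma>0$, we also show that the multiplier estimates converge to the least-norm multiplier at the sharp rate $O(c^{-\min\{1,\,1/(q-1)\}})$. In addition, we remove LICQ from the uniqueness and Lipschitz continuity result for the quadratic penalty [14, Theorem 4.1], keeping $C^2$ smoothness and strong SOSC, now at the least-norm multiplier. Uniqueness then holds among subproblem solutions, and among all nearby stationary points under the error bound. Whether uniqueness can fail under SMFCQ and SOSC is left open in [14, Sect. 6]. Example 5.5 shows that it can.

Several earlier ideas enter the analysis. In linear and convex programming, it is well known that penalties select a particular multiplier [4, 15]. Second-order conditions imposed on a selected subset of multipliers come from directional sensitivity analysis [3, 10, 19]; see also [7, Chapter 4]. Theorem 3.1 adapts the scheme of upper and lower value estimates used there, with the penalty term taking the place of directional regularity. Theorem 3.2 is a penalty counterpart of Anitescu's result [2] that MFCQ and quadratic growth make a solution an isolated stationary point. That the error bound keeps multiplier estimates bounded was shown for augmented Lagrangians in [1].

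Two related lines of work concern different questions. The local theory of augmented Lagrangians in [8] needs no constraint qualification, but requires a dual starting point close to a multiplier satisfying SOSC. The recent bounds for the quadratic penalty in [11] concern the cost of reaching small residuals, not the distance to a solution.

Section 2 collects the dual description of the penalty function. Section 3 contains the primal estimates and their converse. Section 4 treats multiplier estimates and uniqueness, Sect. 5 gives examples, and Sect. 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(\bar x,\delta)$ is the closed ball, and $p=q/(q-1)$. For a convex function $\theta$, we write $\theta^*$ for its conjugate, $\partial\theta$ for its subdifferential and $\theta'(u;\cdot)$ for its directional derivative. The convex analysis we use can be found in [18].

## 2 Preliminaries

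Our standing assumptions are that $\bar x$ belongs to the feasible set $D$ of (1.1), and that $f,h,g$ are differentiable near $\bar x$ and twice differentiable at $\bar x$. Put

$$G=(h,g),\qquad J=G'(\bar x),\qquad K=\{0\}\times\mathbb R^m_-,\qquad K^\circ=\mathbb R^l\times\mathbb R^m_+ .$$

For $\pi=(\lambda,\mu)$, let $L(x,\pi)=f(x)+\langle\pi,G(x)\rangle$ and $H(\pi)=\nabla^2_{xx}L(\bar x,\pi)$. We measure multipliers by

$$\nu(\pi)=\max\{\langle\lambda,y\rangle+\langle\mu,z\rangle\mid \rho(y,z)\le1,\ z\ge0\}.$$

This function is finite, convex and nonnegative, and on $K^\circ$ it lies between two positive multiples of $\|\pi\|$. On $K^\circ$ it equals $\|\cdot\|_p$ if $\rho=\|\cdot\|_q$, and $\|\cdot\|_1$ if $\rho=\|\cdot\|_\infty$. We refer to it as the dual norm.

Deleting the constraints inactive at $\bar x$ does not change $\varphi_c$ near $\bar x$. By monotonicity of $\rho$, it does not change the value of $\nu$ at Lagrange multipliers either. We therefore assume that $G(\bar x)=0$. The multiplier set and the critical cone are then

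$$\mathcal M=\{\pi\in K^\circ\mid \nabla_xL(\bar x,\pi)=0\},\qquad C=\{\xi\mid J\xi\in K,\ \langle f'(\bar x),\xi\rangle\le0\}.$$

If $\mathcal M\ne\emptyset$, the set $\widehat{\mathcal M}$ of minimizers of $\nu$ on $\mathcal M$ is nonempty and compact, and we put

$$Q(\xi)=\max_{\pi\in\widehat{\mathcal M}}\langle H(\pi)\xi,\xi\rangle .$$

SOSC for a multiplier $\pi$ means that $\langle H(\pi)\xi,\xi\rangle>0$ for all $\xi\in C\setminus\{0\}$. SOSC for some $\pi\in\widehat{\mathcal M}$ implies $\sigma>0$; in particular, so do SMFCQ and SOSC together. In turn, $\sigma>0$ implies the standard condition

$$\mathcal M\neq\emptyset,\qquad \forall\,\xi\in C\setminus\{0\}\ \ \exists\,\pi\in\mathcal M:\ \langle H(\pi)\xi,\xi\rangle>0. \tag{2.1}$$

For $u=(y,z)$, define $\theta(u)=\rho(y,\max\{0,z\})^q/q$. The function $\theta$ is finite and convex, vanishes exactly on $K$, and satisfies $\theta(u+k)\le\theta(u)$ for $k\in K$. Its conjugate equals $+\infty$ outside $K^\circ$, and on $K^\circ$

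$$\theta^*(\pi)=\sup_{a\ge0}\{a\nu(\pi)-a^q/q\}=\nu(\pi)^p/p .$$

By the choice of $t$,

$$\varphi_c(x)=f(x)+t\,\theta(G(x)/t)=\max_{\pi\in K^\circ}\{L(x,\pi)-t\,\theta^*(\pi)\}. \tag{2.2}$$

The maximum is attained exactly on $\Pi_c(x)=\partial\theta(G(x)/t)$, whose elements are the *multiplier estimates* at $x$. Every $\pi=(\lambda,\mu)\in\Pi_c(x)$ satisfies

$$\nu(\pi)=\Big(\frac{\rho(\Psi(x))}{t}\Big)^{q-1},\qquad \langle\pi,G(x)\rangle=\nu(\pi)\rho(\Psi(x)),\qquad \mu_i=0\ \text{ if } g_i(x)<0. \tag{2.3}$$

Indeed, with $u=G(x)/t$ and $a=\rho(\Psi(x))/t$, equality holds throughout $\langle\pi,u\rangle\le\nu(\pi)a\le\nu(\pi)^p/p+a^q/q$. This gives the first two relations. The third holds because $\theta$ does not depend on $z_i$ while $z_i<0$.

The *stationarity residual* is

$$\Delta_c(x)=\min_{\pi\in\Pi_c(x)}\|\nabla_xL(x,\pi)\| .$$

It equals $\|\varphi_c'(x)\|$ when $\rho=\|\cdot\|_q$. We call $x$ stationary for $\varphi_c$ if $\Delta_c(x)=0$. The directional derivative of $\varphi_c$ at $x$ is the support function of the compact convex set $\{\nabla_xL(x,\pi)\mid\pi\in\Pi_c(x)\}$, so local minimizers are stationary.

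**Lemma 2.1** *Let $\mathcal M\ne\emptyset$, and let $\hat\theta\ge0$ be the minimum of $\theta^*$ on $\mathcal M$. There exists $\hat\xi\in\mathbb R^n$ such that*

$$\langle f'(\bar x),\hat\xi\rangle+\theta(J\hat\xi)=-\hat\theta,\qquad \partial\theta(J\hat\xi)\cap\mathcal M=\widehat{\mathcal M}, \tag{2.4}$$

$$\theta^*(\pi)\ge\hat\theta+\langle\nabla_xL(\bar x,\pi),\hat\xi\rangle\quad\forall\,\pi\in K^\circ. \tag{2.5}$$

*Moreover,*

$$\varphi_c(\bar x+t\hat\xi)=f(\bar x)-t\hat\theta+O(t^2)\quad\text{as } c\to+\infty, \tag{2.6}$$

$$\varphi_c(x)\ge f(\bar x)-t\hat\theta+\tfrac12Q(x-\bar x)+o(\|x-\bar x\|^2)\quad\text{as } x\to\bar x, \tag{2.7}$$

*where the remainder in (2.7) does not depend on $c$.*

**Proof** Any $\hat\pi\in\widehat{\mathcal M}$ minimizes the finite convex function $\nu^p/p$ on the polyhedron $\mathcal M$. The normal cone to $\mathcal M$ at $\hat\pi$ is the sum of $\operatorname{im}J$ and the normal cone to $K^\circ$. Hence $J\hat\xi\in\partial\theta^*(\hat\pi)$ for some $\hat\xi$, and so

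$$\theta(J\hat\xi)+\hat\theta=\langle\hat\pi,J\hat\xi\rangle=-\langle f'(\bar x),\hat\xi\rangle .$$

This is the first relation in (2.4). With it, the Fenchel inequality $\theta^*(\pi)\ge\langle\pi,J\hat\xi\rangle-\theta(J\hat\xi)$ becomes (2.5). Equality holds in (2.5) exactly when $\pi\in\partial\theta(J\hat\xi)$, which gives the second relation in (2.4).

Since $G(\bar x+t\hat\xi)/t=J\hat\xi+O(t)$ and $\theta$ is locally Lipschitz, (2.6) follows from (2.2) and (2.4). Finally, (2.2) gives $\varphi_c(x)\ge L(x,\pi)-t\hat\theta$ for every $\pi\in\widehat{\mathcal M}$. Expanding $L(\cdot,\pi)$ at $\bar x$, uniformly on this compact set, yields (2.7). □

## 3 General primal convergence rate estimates

The first step is a quadratic growth property of $\varphi_c$ outside a ball of radius proportional to $t$.

**Lemma 3.1** *If $\sigma>0$, there exist $\beta,\gamma,\delta_0>0$ such that, for every $c>0$,*

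$$\varphi_c(x)\ge f(\bar x)-t\hat\theta+\gamma\|x-\bar x\|^2\quad\text{whenever}\quad \beta t\le\|x-\bar x\|\le\delta_0. \tag{3.1}$$

**Proof** Otherwise there are $c_k$ and $x^k$ such that $t_k=t(c_k)$ and $s_k=\|x^k-\bar x\|$ satisfy $kt_k\le s_k\le1/k$ and

$$\varphi_{c_k}(x^k)<f(\bar x)-t_k\hat\theta+s_k^2/k .$$

We may assume that $(x^k-\bar x)/s_k\to\xi$. Since $f(x^k)\le f(\bar x)+s_k^2/k$, we have $\langle f'(\bar x),\xi\rangle\le0$. Moreover, $t_k^{1-q}\rho(\Psi(x^k))^q=O(s_k)$, so

$$\big(\rho(\Psi(x^k))/s_k\big)^q=O\big((t_k/s_k)^{q-1}\big)\to0 .$$

Hence $J\xi\in K$, and $\xi$ is a unit vector in $C$. Now (2.7) gives $Q(\xi)\le0$, contradicting $\sigma>0$. □

**Theorem 3.1** *Let $\sigma>0$. For every sufficiently small $\delta>0$ there is $\kappa>0$ such that, for all large $c$,*

$$\|x-\bar x\|\le\kappa\Big(t+\sqrt{\varphi_c(x)-v_c}\Big)\quad\forall\,x\in B(\bar x,\delta). \tag{3.2}$$

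*In particular,*

$$x_c-\bar x=O\big(c^{-1/(q-1)}\big),\qquad \Psi(x_c)=O\big(c^{-1/(q-1)}\big).$$

*If $f'(\bar x)\ne0$, then $\|x_c-\bar x\|$ is also bounded below by a positive multiple of $t$ for large $c$.*

**Proof** Let $\delta\le\delta_0$. By (2.6), $v_c\le f(\bar x)-t\hat\theta+O(t^2)$. For $x\in B(\bar x,\delta)$, either $\|x-\bar x\|<\beta t$, or (3.1) gives

$$\gamma\|x-\bar x\|^2\le\varphi_c(x)-v_c+O(t^2).$$

This proves (3.2). The next two estimates follow by taking $x=x_c$ and using $\Psi(x)=O(\|x-\bar x\|)$.

If $f'(\bar x)\neq0$, then $0\notin\mathcal M$ and $\hat\theta>0$. The last assertion then follows from $f(x_c)\le v_c\le f(\bar x)-t\hat\theta+O(t^2)$. □

Algorithms usually return approximate stationary points, not global solutions of (1.2). For these we need the following lemma, a variant of the usual argument behind primal-dual error bounds (cf. [12]).

**Lemma 3.2** *Let $x^k\to\bar x$, $s_k=\|x^k-\bar x\|>0$ and $(x^k-\bar x)/s_k\to\xi$. Let $\pi^k=(\lambda^k,\mu^k)\in K^\circ$ converge to $\pi$, with $\mu_i^k=0$ whenever $g_i(x^k)<0$. Assume that*

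$$\Psi(x^k)=o(s_k),\qquad \nabla_xL(x^k,\pi^k)=o(s_k).$$

*Then $\pi\in\mathcal M$, $\xi\in C$, $\langle H(\pi)\xi,\xi\rangle=0$, and*

$$\nabla_xL(\bar x,\pi^k)=O(s_k),\qquad L(x^k,\pi^k)=f(\bar x)+o(s_k^2). \tag{3.3}$$

**Proof** Put $b^k=\nabla_xL(\bar x,\pi^k)$. Expanding $\nabla_xL(\cdot,\pi^k)$ at $\bar x$ gives

$$b^k=-s_kH(\pi)\xi+o(s_k). \tag{3.4}$$

This proves that $\pi\in\mathcal M$, as well as the first relation in (3.3).

From $\Psi(x^k)=o(s_k)$ we get $J\xi\in K$. If $\langle g_i'(\bar x),\xi\rangle<0$, then $g_i(x^k)<0$ and $\mu_i^k=0$ for large $k$. Hence, for large $k$, we have $\langle\pi^k,J\xi\rangle=0$, that is, $\langle b^k,\xi\rangle=\langle f'(\bar x),\xi\rangle$. As $b^k\to0$, both sides vanish. Therefore $\xi\in C$, and (3.4) implies $\langle H(\pi)\xi,\xi\rangle=0$.

Finally, using (3.4) once more,

$$L(x^k,\pi^k)=f(\bar x)+\langle b^k,x^k-\bar x\rangle+\tfrac12s_k^2\langle H(\pi)\xi,\xi\rangle+o(s_k^2)=f(\bar x)+o(s_k^2).\qquad\square$$

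If all multipliers satisfied SOSC, the situation of Lemma 3.2 could not occur. Under $\sigma>0$ it can. The next proof shows that it is nevertheless impossible when $\pi^k\in\Pi_{c_k}(x^k)$ and $t_k=o(s_k)$.

We say that the *error bound* holds at $\bar x$ if, for some $\kappa_0>0$ and all $x$ near $\bar x$,

$$\operatorname{dist}(x,D)\le\kappa_0\,\rho(\Psi(x)). \tag{3.5}$$

This is the case for $C^1$ constraints satisfying MFCQ, and for arbitrary affine constraints.

**Theorem 3.2** *Let $\sigma>0$. For every $R>0$ there exist $\delta,\kappa>0$ such that*

$$\|x-\bar x\|\le\kappa\big(t+\Delta_c(x)\big) \tag{3.6}$$

*for all $c>0$ and all $x\in B(\bar x,\delta)$ with $\rho(\Psi(x))\le Rt$.*

*If (3.5) also holds, there exist $\delta,\kappa>0$ such that (3.6) is valid for all $c>0$ and all $x\in B(\bar x,\delta)$.*

By (2.3), the restriction $\rho(\Psi(x))\le Rt$ says exactly that the multiplier estimates satisfy $\nu(\pi)\le R^{q-1}$.

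**Proof** Suppose the first assertion fails. Then there are $c_k$, $x^k\to\bar x$ and $\pi^k\in\Pi_{c_k}(x^k)$ such that, with $t_k=t(c_k)$ and $s_k=\|x^k-\bar x\|>0$,

$$\rho(\Psi(x^k))\le Rt_k,\qquad t_k=o(s_k),\qquad \nabla_xL(x^k,\pi^k)=o(s_k).$$

By (2.3), the sequence $\{\pi^k\}$ is bounded, and Lemma 3.2 applies along a subsequence. From (2.5) and (3.3) we obtain $\theta^*(\pi^k)\ge\hat\theta-O(s_k)$. Since $\pi^k$ attains the maximum in (2.2),

$$\varphi_{c_k}(x^k)=L(x^k,\pi^k)-t_k\theta^*(\pi^k)\le f(\bar x)-t_k\hat\theta+o(s_k^2)+O(t_ks_k).$$

As $t_k=o(s_k)$, this contradicts (3.1).

Now assume (3.5). Let $x\notin D$ be close to $\bar x$, let $\tilde x$ be a nearest point of $D$, and let $\pi\in\Pi_c(x)$. Since $G'$ is continuous at $\bar x$, the mean value theorem gives, in a neighborhood of $\bar x$ independent of $c$,

$$0\ge\langle\pi,G(\tilde x)\rangle\ge\langle\pi,G(x)\rangle-\Big(\|G'(x)^\top\pi\|+\frac{\nu(\pi)}{2\kappa_0}\Big)\|\tilde x-x\| .$$

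By (2.3) and (3.5), it follows that $\nu(\pi)\le2\kappa_0\|G'(x)^\top\pi\|$. Choosing $\pi$ to attain the minimum defining $\Delta_c(x)$, we get

$$\big(\rho(\Psi(x))/t\big)^{q-1}\le2\kappa_0\big(\Delta_c(x)+\|f'(x)\|\big).$$

This inequality is trivially true for $x\in D$ as well. Hence the first assertion, with a single $R$, covers all nearby points with $\Delta_c(x)\le1$. For the remaining points, (3.6) holds as soon as $\kappa\ge\delta$. □

We turn to the necessity of $\sigma>0$. It rests on test points whose distance from $\bar x$ lies between the orders $t$ and $\sqrt t$.

**Lemma 3.3** *Let $\mathcal M\ne\emptyset$, $\xi\in C$, $\|\xi\|=1$ and $\varepsilon>0$. There is $\eta>0$ with the following property. For all $c,s>0$ with $t\le\eta s$ and $s^2\le\eta t$, there is a point $x$ such that*

$$s/2\le\|x-\bar x\|\le2s,\qquad \varphi_c(x)\le f(\bar x)-t\hat\theta+\big(\tfrac12Q(\xi)+\varepsilon\big)s^2 .$$

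**Proof** Put $a=\frac12G''(\bar x)[\xi,\xi]$, and for $w\in\mathbb R^n$ define

$$\begin{aligned}\Phi(w)&=\langle f'(\bar x),w\rangle+\tfrac12\langle f''(\bar x)\xi,\xi\rangle+\theta'(J\hat\xi;Jw+a)\\&=\max_{\pi\in\partial\theta(J\hat\xi)}\big\{\langle\nabla_xL(\bar x,\pi),w\rangle+\tfrac12\langle H(\pi)\xi,\xi\rangle\big\}.\end{aligned}$$

The set $\partial\theta(J\hat\xi)\subset K^\circ$ is compact and convex, and the expression in braces is affine in each of $\pi$ and $w$. The minimax theorem and (2.4) therefore give $\inf\Phi=\frac12Q(\xi)$. Fix $w$ with $\Phi(w)<\frac12Q(\xi)+\varepsilon$, and put

$$x=\bar x+s\xi+t\hat\xi+s^2w .$$

Let $t/s\to0$ and $s^2/t\to0$. Then $s\to0$ and $(x-\bar x)/s\to\xi$. Using $\langle f'(\bar x),\xi\rangle\le0$, we obtain

$$f(x)\le f(\bar x)+t\langle f'(\bar x),\hat\xi\rangle+s^2\big(\langle f'(\bar x),w\rangle+\tfrac12\langle f''(\bar x)\xi,\xi\rangle\big)+o(s^2),$$

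$$G(x)=sJ\xi+tJ\hat\xi+s^2(Jw+a)+o(s^2).$$

Since $J\xi\in K$ and $\theta$ is locally Lipschitz,

$$t\,\theta(G(x)/t)\le t\,\theta\Big(J\hat\xi+\frac{s^2}{t}\big(Jw+a+o(1)\big)\Big)=t\,\theta(J\hat\xi)+s^2\theta'(J\hat\xi;Jw+a)+o(s^2).$$

Adding the bounds and using (2.4) gives $\varphi_c(x)\le f(\bar x)-t\hat\theta+s^2\Phi(w)+o(s^2)$. The assertion follows. □

**Theorem 3.3** *Let $\delta>0$ be sufficiently small.*

*(a) If $\sigma<0$, there is $\gamma>0$ such that $\|x_c-\bar x\|\ge\gamma\sqrt t$ for all large $c$.*

*(b) If $\sigma=0$, there is no $\kappa$ for which (3.2) holds for all large $c$.*

*(c) Let $\sigma=0$, and let $\alpha$ be any positive function with $\alpha(t)=o(\sqrt t)$ as $t\to0$. There is a $C^2$ function $e$, vanishing at $\bar x$ together with its first and second derivatives, such that with $f-e$ in place of $f$,*

$$\limsup_{c\to+\infty}\ \|x_c-\bar x\|/\alpha(t)=+\infty .$$

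**Proof** Suppose first that $\mathcal M=\emptyset$. By the Farkas lemma, there is $\xi$ with $J\xi\in K$ and $\langle f'(\bar x),\xi\rangle<0$. Then $\Psi(\bar x+\sqrt t\,\xi)=O(t)$, and

$$f(x_c)\le\varphi_c(\bar x+\sqrt t\,\xi)=f(\bar x)+\sqrt t\,\langle f'(\bar x),\xi\rangle+O(t).$$

This proves (a) in this case.

From now on let $\mathcal M\ne\emptyset$, and fix a unit vector $\xi\in C$ with $Q(\xi)=\sigma$. By (2.7), there is $\Gamma>0$ such that

$$\varphi_c(x)\ge f(\bar x)-t\hat\theta-\Gamma\|x-\bar x\|^2\quad\forall\,x\in B(\bar x,\delta),\ c>0. \tag{3.7}$$

(a) Apply Lemma 3.3 with $\varepsilon=|\sigma|/4$ and $s=\sqrt{\eta t}$. For large $c$, it gives $v_c\le f(\bar x)-t\hat\theta-|\sigma|\eta t/4$. By (3.7), $\Gamma\|x_c-\bar x\|^2\ge|\sigma|\eta t/4$.

(b) If (3.2) holds, then $x_c-\bar x=O(t)$, and (3.7) gives $v_c\ge f(\bar x)-t\hat\theta-O(t^2)$. Take any $\varepsilon>0$ and put $s=t^{3/4}$. Substituting the point from Lemma 3.3 into (3.2) yields

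$$s/2\le\kappa\Big(t+\sqrt{\varepsilon s^2+O(t^2)}\Big).$$

Dividing by $s$ and letting $c\to+\infty$, we get $1/2\le\kappa\sqrt\varepsilon$. This is false for small $\varepsilon$.

(c) Let $\eta_k$ correspond to $\varepsilon=1/k$ in Lemma 3.3. Choose $c_k\to+\infty$ so fast that $t_k=t(c_k)$ and $s_k=\sqrt{\eta_kt_k}$ satisfy

$$t_k\le\eta_ks_k,\qquad k\,\alpha(t_k)\le s_k,\qquad s_{k+1}\le s_k/16 .$$

Let $x^k$ be the points provided by the lemma. Take a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and is supported in $(1/4,4)$, and set

$$e(x)=\sum_{k\ge1}\frac{2s_k^2}{k}\,\chi\Big(\frac{\|x-\bar x\|}{s_k}\Big).$$

The terms have disjoint supports. On the $k$-th support, $e=O(s_k^2/k)$, $e'=O(s_k/k)$ and $e''=O(1/k)$. Hence $e$ is $C^2$ and vanishes at $\bar x$ together with its first two derivatives.

Replacing $f$ by $f-e$ does not change $\hat\theta$, and (3.7) persists with a larger $\Gamma$. The new penalty function with parameter $c_k$ is at most $f(\bar x)-t_k\hat\theta-s_k^2/k$ at $x^k$. Therefore, for large $k$,

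$$\|x_{c_k}-\bar x\|\ge s_k/\sqrt{\Gamma k}\ge\sqrt{k/\Gamma}\ \alpha(t_k).\qquad\square$$

Theorems 3.1 and 3.3 together give the following characterization.

**Corollary 3.1** *The following are equivalent.*

1. *$\sigma>0$.*
2. *For every sufficiently small $\delta$, there is $\kappa$ such that (3.2) holds for all large $c$.*
3. *For every objective with the same first and second derivatives at $\bar x$ as $f$, estimate (1.3) holds for all sufficiently small $\delta$.*

The borderline case is exceptional. Adding $\frac a2\|x-\bar x\|^2$ to $f$ adds $a$ to $\sigma$, so $\sigma=0$ for at most one value of $a$.

Theorem 3.1 of [14] also allows $q\le1$, and functions $\rho$ that are not norms. The next proposition covers those cases for completeness. Part (a) is essentially known [5, 13], and part (b) combines the argument of [14] with Robinson's stability assumptions [17]. Example 5.6 shows that MFCQ cannot be dropped from (b), which is why our main results concern norms.

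**Proposition 3.1** *Let $\rho\ge0$ be any monotone function that is continuous near $0$, vanishes exactly at $0$, and satisfies $u=O(\rho(u))$ as $u\to0$. Assume (2.1), and let $\delta>0$ be sufficiently small.*

*(a) If $q>1$, then $\rho(\Psi(x_c))=O(t)$ and $x_c-\bar x=O(\sqrt t)$. If $0<q\le1$, then $x_c=\bar x$ for all large $c$.*

*(b) If $q>1$, the mappings $h$ and $g$ are $C^1$ near $\bar x$, MFCQ holds, and every multiplier satisfies SOSC, then (1.3) holds.*

**Proof** (a) There exist $R,\gamma>0$ such that, near $\bar x$,

$$f(x)-f(\bar x)+R\|\Psi(x)\|\ge\gamma\|x-\bar x\|^2 .$$

Otherwise, some $x^k\to\bar x$ would satisfy $f(x^k)-f(\bar x)+k\|\Psi(x^k)\|<\|x^k-\bar x\|^2/k$. A limiting direction $\xi$ of this sequence lies in $C$. For each $\pi\in\mathcal M$ and large $k$, we would have $L(x^k,\pi)\le f(\bar x)+\|x^k-\bar x\|^2/k$. Hence $\langle H(\pi)\xi,\xi\rangle\le0$, contrary to (2.1).

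Since $\varphi_c(x_c)\le f(\bar x)$, it follows that, for some $R'>0$,

$$c\,\rho(\Psi(x_c))^q+\gamma\|x_c-\bar x\|^2\le R'\rho(\Psi(x_c)).$$

All assertions in (a) follow from this inequality.

(b) By monotonicity of $\rho$, the point $x_c$ minimizes $f$ over those $x\in B(\bar x,\delta)$ with $h(x)=h(x_c)$ and $g(x)\le\max\{0,g(x_c)\}$ [14, Lemma 3.1]. By (a), $x_c\to\bar x$. MFCQ then implies that, for large $c$, this problem has Lagrange multipliers at $x_c$ that are bounded uniformly in $c$. If $\|x_c-\bar x\|/t\to+\infty$ along a sequence, then (a) allows us to apply Lemma 3.2 to a subsequence. The lemma produces a multiplier violating SOSC. □

In particular, under (2.1) the rate in Theorem 3.3(a) is exactly $\sqrt t$.

## 4 Additional results under additional assumptions

The sharper results of this section concern $\rho=\|\cdot\|_q$. In that case $\widehat{\mathcal M}$, when nonempty, is a single point $\hat\pi=(\hat\lambda,\hat\mu)$. The function $\theta$ is differentiable, and its gradient $N$ acts componentwise:

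$$N(y,z)=\Big(\big(\operatorname{sgn}(y_j)|y_j|^{q-1}\big)_{j},\ \big(\max\{0,z_i\}^{q-1}\big)_{i}\Big).$$

The multiplier estimate at $x$ is $N(G(x)/t)$. For $q=2$, this is the familiar pair $2c\,\Psi(x)$.

The following lemma replaces the linear independence of the constraint gradients. Its proof uses the sign-pattern argument known from bounds on scaled projections [20].

**Lemma 4.1** *There is $\kappa_1>0$ such that, for all $u\in\mathbb R^{l+m}$ and $\xi\in\mathbb R^n$, the vector $a=N(u+J\xi)-N(u)$ satisfies $\|a\|\le\kappa_1\|J^\top a\|$.*

**Proof** Only finitely many sign patterns occur among the vectors of $\operatorname{im}J$. For each of them, fix $\xi^0$ such that $J\xi^0$ has this pattern and all its nonzero components have modulus at least $1$.

Each $N_i$ is a nondecreasing function of $u_i$. Hence $a_i\ne0$ implies that $(J\xi)_i$ is nonzero and has the sign of $a_i$. With $\xi^0$ corresponding to the pattern of $J\xi$, we obtain

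$$\|a\|\le\|a\|_1\le\langle a,J\xi^0\rangle\le\|\xi^0\|\,\|J^\top a\|.\qquad\square$$

**Proposition 4.1** *Let $\mathcal M\neq\emptyset$, and let points $x(c)$ and multiplier estimates $\pi_c\in\Pi_c(x(c))$ satisfy*

$$x(c)-\bar x=O(t),\qquad \nabla_xL(x(c),\pi_c)=O(t).$$

*Then $\operatorname{dist}(\pi_c,\mathcal M)=O(t)$ and $\operatorname{dist}(\pi_c,\widehat{\mathcal M})\to0$. If $\rho=\|\cdot\|_q$, then*

$$\pi_c-\hat\pi=O\big(c^{-\min\{1,\,1/(q-1)\}}\big). \tag{4.1}$$

When $\sigma>0$, the hypotheses hold for the solutions of (1.2), and for the points covered by Theorem 3.2 whose residual is $O(t)$.

**Proof** The vectors $\xi_c=(x(c)-\bar x)/t$ are bounded, and $G(x(c))/t=J\xi_c+O(t)$. Hence the $\pi_c$ are bounded, and $\nabla_xL(\bar x,\pi_c)=O(t)$. Hoffman's error bound for the polyhedron $\mathcal M$ gives the first estimate.

Any accumulation point $(\xi,\pi)$ of $(\xi_c,\pi_c)$ satisfies $\pi\in\partial\theta(J\xi)\cap\mathcal M$. Thus, for every $\pi'\in\mathcal M$,

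$$\theta^*(\pi')\ge\theta^*(\pi)+\langle J\xi,\pi'-\pi\rangle=\theta^*(\pi),$$

and so $\pi\in\widehat{\mathcal M}$.

Now let $\rho=\|\cdot\|_q$, and put $r=\min\{1,q-1\}$. On bounded sets, $N$ is Hölder continuous with exponent $r$, so $\pi_c=N(J\xi_c)+O(t^r)$. By (2.4), $\hat\pi=N(J\hat\xi)$. Consequently, $a=N(J\xi_c)-N(J\hat\xi)$ satisfies

$$J^\top a=J^\top(\pi_c-\hat\pi)+O(t^r)=\nabla_xL(\bar x,\pi_c)+O(t^r)=O(t^r).$$

Lemma 4.1 gives $a=O(t^r)$, and (4.1) follows. □

Let $I$ index the equality constraints together with the inequality constraints for which $\hat\mu_i>0$. Let $J_I$ consist of the corresponding rows of $J$. The strong second-order sufficient condition (SSOSC) for $\hat\pi$ says that $H(\hat\pi)$ is positive definite on $\ker J_I$. Since $C\subset\ker J_I$, it implies $\sigma>0$.

**Theorem 4.1** *Let $f,h,g$ be $C^2$ near $\bar x$, let $\rho=\|\cdot\|_q$ with $1<q\le2$, let $\mathcal M\ne\emptyset$, and let SSOSC hold for $\hat\pi$. Then the following hold for every sufficiently small $\delta>0$.*

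*(a) For all large $c$, problem (1.2) has a unique solution $x_c$.*

*(b) For every $R>0$ there is a neighborhood of $\bar x$ that, for all large $c$, contains no stationary point $x\neq x_c$ of $\varphi_c$ with $\rho(\Psi(x))\le Rt$. Under (3.5), there is a neighborhood of $\bar x$ in which $x_c$ is the only stationary point for all large $c$.*

*(c) If $q=2$, then $x_c$ and $\pi_c=2c\,\Psi(x_c)$ are Lipschitz functions of $1/c$ for large $c$.*

**Proof** Fix $\beta>0$. Consider parameter values $0<t'\le t$ and corresponding stationary points

$$x=\bar x+t\xi,\qquad x'=\bar x+t'\xi',\qquad \|\xi\|,\|\xi'\|\le\beta .$$

By Theorems 3.1 and 3.2, all points in the statement have this form for a suitable $\beta$. Put

$$\tau=t-t',\quad d=t(\xi-\xi'),\quad u=G(x)/t,\quad u'=G(x')/t',\quad \pi=N(u),\quad \pi'=N(u').$$

Then $x-x'=d+\tau\xi'$. We assume that either $\tau=0$ or $q=2$. It suffices to prove that, for small $t$, we have $d=O(\tau)$, and also $\pi-\pi'=O(\tau)$ if $q=2$.

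All estimates below are uniform in the points considered as $t\to0$. In particular, $u$ and $u'$ are bounded, and $\pi,\pi'\to\hat\pi$ by Proposition 4.1.

The function $s\mapsto G(\bar x+s\xi')/s=\int_0^1G'(\bar x+as\xi')\xi'\,da$ is Lipschitz for small $s>0$. Hence $tu'=G(x-d)+O(t\tau)$, and

$$t(u-u')=G'(x)d+O(\|d\|^2+t\tau). \tag{4.2}$$

Subtracting the two stationarity conditions gives

$$G'(x)^\top(\pi-\pi')+H(\hat\pi)d=o(\|d\|)+O(\tau). \tag{4.3}$$

Let $\omega=\langle\pi-\pi',u-u'\rangle\ge0$. Multiplying (4.3) by $d$ and using (4.2) together with $\pi-\pi'\to0$, we find

$$\langle H(\hat\pi)d,d\rangle+t\omega=o(\|d\|^2)+O\big(\tau\|d\|+t\tau\|\pi-\pi'\|\big).$$

If $\tau=0$, the last term vanishes. If $q=2$, then $N$ is the projection onto $K^\circ$, so $\|\pi-\pi'\|^2\le\omega$. The term $O(t\tau\|\pi-\pi'\|)$ is then at most $t\omega/2+O(\tau^2)$. In both cases,

$$\langle H(\hat\pi)d,d\rangle+t\omega/2\le o(\|d\|^2)+O(\tau\|d\|+\tau^2). \tag{4.4}$$

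For an inequality index $i\in I$, both $u_i$ and $u_i'$ are positive when $t$ is small, because $\pi,\pi'\to\hat\pi$. Since $q\le2$, the function $b\mapsto\operatorname{sgn}(b)|b|^{q-1}$ is strongly increasing on bounded intervals. Therefore $\|(u-u')_I\|^2=O(\omega)$. As $d=O(t)$ and $G'(x)-J=O(t)$, relation (4.2) yields

$$\|J_Id\|^2=O\big(t^2(\omega+\|d\|^2+\tau^2)\big).$$

By SSOSC and the Finsler–Debreu lemma, there are $\gamma,\Gamma>0$ such that $\gamma\|d\|^2\le\langle H(\hat\pi)d,d\rangle+\Gamma\|J_Id\|^2$ for all $d$. Combining this with (4.4), we obtain, for small $t$,

$$\gamma\|d\|^2\le o(\|d\|^2)+O(\tau\|d\|+\tau^2).$$

Thus $d=O(\tau)$. Taking $\tau=0$ proves (a) and (b). For $q=2$, we obtain the primal part of (c).

Finally, let $q=2$. By (4.2), $u-u'=J(\xi-\xi')+O(\tau)$. Hence

$$a=N(u'+J(\xi-\xi'))-N(u')=\pi-\pi'+O(\tau).$$

By (4.3), $J^\top(\pi-\pi')=O(\tau+t\|\pi-\pi'\|)$. Lemma 4.1 now gives $\|\pi-\pi'\|=O(\tau+t\|\pi-\pi'\|)$, so $\pi-\pi'=O(\tau)$ for small $t$. □

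The restriction $q\le2$ cannot be removed: for $q>2$, uniqueness fails even under LICQ and SSOSC [14, Example 5.2].

## 5 Illustrating examples

In all examples $\bar x=0$. The first one exhibits both rates within a single family of problems.

**Example 5.1** Let $f(x)=-x_1+ax_2^2$ with $a>-1$, and let $g(x)=(x_1,\ x_1+x_2^2)$. MFCQ and (2.1) hold, but SMFCQ does not. We have

$$\mathcal M=\{\mu\ge0\mid\mu_1+\mu_2=1\},\qquad C=\{0\}\times\mathbb R,\qquad \langle H(\mu)\xi,\xi\rangle=2(a+\mu_2)\xi_2^2 .$$

For $\rho=\|\cdot\|_q$, the least-norm multiplier is $(1/2,1/2)$, and $\sigma=2a+1$. Hence the rate is exactly $t$ if $a>-1/2$, and exactly $\sqrt t$ if $-1<a<-1/2$.

For $-1/2<a\le0$, the Hessian vanishes at the multiplier $(1+a,-a)$. Nevertheless, by Theorem 3.2, every stationary point of $\varphi_c$ near $\bar x$ is within $O(t)$ of $\bar x$.

For $\rho=\|\cdot\|_\infty$, we have $\widehat{\mathcal M}=\mathcal M$ and $\sigma=2a+2$, so the rate is $t$ for all $a>-1$. The choice of norm can thus change the order of convergence.

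**Example 5.2** Let $n=1$, $q=2$, $f(x)=-|x|^{2+a}$ with $0<a<2$, and $h(x)=x^2$. Then $\mathcal M=\mathbb R$, $\hat\lambda=0$ and $\sigma=0$, while (2.1) holds. For the quadratic penalty and large $c$,

$$|x_c|=\Big(\frac{2+a}{4c}\Big)^{1/(2-a)} .$$

Every exponent greater than $1/2$ occurs. In particular, (1.3) may hold for an individual problem with $\sigma=0$. This is why Corollary 3.1 involves inexact solutions or modified objectives.

**Example 5.3** Let $n=1$, $f(x)=-x$, $h(x)=(x,x^2)$ and $\rho=\|\cdot\|_q$. Here $C=\{0\}$ and $\hat\lambda=(1,0)$, so $\sigma=+\infty$. The first component of the multiplier estimate tends to $1$, and hence $x_c/t\to1$. The second component is

$$(x_c^2/t)^{q-1}=(1+o(1))/(qc).$$

Thus (4.1) is sharp for $q\le2$. For $q\ge2$, its sharpness is shown by [14, Example 5.1].

**Example 5.4** Let $n=1$, $f(x)=x^2$, and $h(x)=x^5\sin(1/x)$ with $h(0)=0$. Then $\sigma=2$. The nonzero roots of $h$ accumulate at $0$. Each of them is a strict local solution of (1.1), and is therefore a limit of local minimizers of $\varphi_c$ as $c\to+\infty$. Consequently, (3.6) can fail if both (3.5) and the restriction $\rho(\Psi(x))\le Rt$ are omitted.

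The next example settles the uniqueness question raised in [14].

**Example 5.5** Consider the convex quadratic program with

$$f(x)=-x_1+\tfrac12(x_2+x_3-x_1)^2,\qquad h(x)=x_1,\qquad g(x)=(-x_2,-x_3).$$

LICQ holds, and the multiplier is $\lambda=1$, $\mu=0$. On $C=\{0\}\times\mathbb R^2_+$, the quadratic form of the Hessian equals $(\xi_2+\xi_3)^2$, so SOSC holds.

The quadratic penalty function is $-x_1+cx_1^2$ plus nonnegative terms. Its global minimizers are exactly the points of the segment

$$x_1=\frac1{2c},\qquad x_2+x_3=\frac1{2c},\qquad x_2,x_3\ge0 .$$

Hence local uniqueness fails for every $c$, and SSOSC in Theorem 4.1 cannot be replaced by SOSC.

**Example 5.6** Let $q=2$, $f(x)=-x_1+x_2^2/2$, $h(x)=(x_1,x_2^3)$, and

$$\rho(y)=|y_1|+|y_2|+\big|y_2-|y_1|^{3/2}\big|^{1/3}.$$

This $\rho$ is admissible in Proposition 3.1, and every multiplier satisfies SOSC, but MFCQ fails. Evaluating $\varphi_c$ at $(a,\sqrt a)$ with $a=1/(16c)$ shows that $v_c\le-1/(64c)$ for large $c$. Hence $(x_c)_1\ge1/(64c)$.

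By Proposition 3.1(a), $\rho(\Psi(x_c))=O(1/c)$, so $(x_c)_2^3=(x_c)_1^{3/2}+O(c^{-3})$. Therefore $(x_c)_2$ is of order $c^{-1/2}$, and (1.3) fails.

## 6 Conclusions

For powers $q>1$ of monotone norms, the estimate $O(c^{-1/(q-1)})$ requires no constraint qualification. It follows from second-order sufficiency over the least-norm multipliers, and no weaker condition on the first and second derivatives at the solution implies it. Under the same condition, the estimate holds for inexact minimizers with value error $O(t^2)$. It also holds for nearby points with stationarity residual $O(t)$ and bounded multiplier estimates. For the $\ell_q$ penalty, the sharp dual rates and, under SSOSC with $q\le2$, the uniqueness of subproblem solutions are also free of constraint qualifications.

We have not treated constraints that are kept explicitly in the subproblems. Nonpolyhedral conic constraints would need further arguments, since the existence of $\hat\xi$ in Lemma 2.1 relies on polyhedrality.
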